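# Ties Undo Half of the Shuffle in Privacy Preserving Feature Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Secure protocols often shuffle encrypted items once and then announce which positions an algorithm selects. The SIR protocol of Akavia, Galili, Shaul, Weiss and Yakhini does this for recursive feature elimination in ridge regression, and it breaks ties by shuffled position. We ask how much the announced positions can reveal.

When $d$ features are eliminated one at a time, the answer is $\frac12 d\log d\pm O(d)$ bits, half of what would be revealed with no shuffle. The upper bound holds for every elimination algorithm. The lower bound is attained by ridge regression on data with entries in $\{0,\pm1\}$, and almost all of these bits can be decoded in polynomial time. For SIR's default schedule, which selects $s$ features, the answer is $\Theta(\log^3 d+s\log s)$ bits.

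We also give an attack. Given enough unused features and one-by-one rounds, a semi-honest server and one data owner recover the other owners' aggregate normal equations, although the output does not depend on them. SIR's privacy theorem therefore fails as stated. Assigning the tie-breaking tags before the shuffle removes the leak.

## KEYWORDS

Privacy preserving machine learning, feature selection, oblivious shuffle, maximal leakage, monotone subsequences

## 1 INTRODUCTION

Recursive feature elimination [6] trains a model, discards the features of smallest weight, and trains again. It is expensive to run on encrypted data, because the discarded set is private and determines the next computation.

Akavia et al. [1] address this in their Secure Iterative Ridge protocol (SIR). Two servers apply a secret random permutation to the features. In each round they learn, in the clear, the permuted positions to discard. These positions are meant to be uniformly random whatever the data.

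The analysis in [1] needs distinct weights. To obtain them, Remark 5.6 of [1] writes the number $i$ into the low-order bits of entry $i$ of each intermediate model. At that point the model is already permuted, so ties are broken by a position that the servers know.

**An example.** Take $X=I_3$ with no regularization, and remove features one at a time until one remains. The responses $(1,1,3)$ and $(1,2,3)$ give the same output. For the first, the two announced positions are always increasing. For the second, they are increasing with probability $1/2$.

In this example a server learns only that two weights are equal. One might expect the leak to be limited to such equality patterns, as it is when sorting a shuffled list. Feature elimination, however, reranks the *same* shuffled items many times. This leads to our question:

> *How much of the protection given by a shuffle survives when an adaptive algorithm breaks ties by shuffled position?*

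### 1.1 Our Contribution

We measure information by maximal leakage (Section 3.2).

**One feature per round.** For $s\le d/\log d$ the leakage is $\frac12 d\log d\pm O(d)$ bits (Theorem 6.1). With no shuffle it would be $\log(d!/s!)=d\log d-O(d)$. The upper bound holds for all elimination algorithms. The lower bound uses ridge regression inputs that all have the same output.

**Few rounds.** A $T$-round schedule leaks at most $T(T+2)\log(d+1)$ bits, and the quadratic dependence on $T$ is necessary. SIR's default schedule leaks $\Theta(\log^3d+s\log s)$ bits (Theorem 7.1). Retraining is the cause in both regimes: a fixed ranking leaks at most $\min\{2T\log d,\,2d\}$ bits (Proposition 7.4).

**An attack on arbitrary data.** Suppose the honest records are arbitrary on $h$ known features and zero elsewhere. One corrupt data owner can choose an input for which the announced positions spell out the honest $X^TX$ and $X^Ty$. The attack uses $h^2$ one-by-one rounds, up to polylogarithmic factors (Theorem 8.1).

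**Scope.** Every party follows the protocol, and no cryptographic assumption is broken. These are worst-case results about the specification in [1], and we make no claim about its implementation. The constructions have polynomial but large size. On inputs that never produce a tie, the announced positions are uniform. Section 9 gives a repair.

### 1.2 Comparison to Prior Work

Revealing comparisons after a shuffle underlies the secure sorting protocols of Hamada et al. [7]. It is known that equal keys leak in that setting, and that keys should be made distinct before shuffling [3, 7]. Our repair is this standard remedy. Our contribution is to determine the leakage when the ranking adapts to earlier selections, and to show that ridge regression attains the worst case. We know of no earlier bounds for this problem.

Kim and Lee [10] attack permutation-based protection in encrypted inference. Their adversary makes repeated queries and sees permuted *values*. Ours sees only positions, in one execution.

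Model inversion and reconstruction attacks [2, 5] use the output model, as does the inversion attack in [1, Section 7]. Our attack borrows from the latter the idea of a data owner who chooses its input but otherwise behaves honestly. In our attack the output is constant. The other attacks in [1, Section 7] concern weakened variants of SIR.

### 1.3 Paper Organization

Section 2 outlines the proofs, and Sections 3–4 define the problem. Section 5 constructs ridge inputs with prescribed behavior. Sections 6–7 prove the leakage bounds. Section 8 presents the attack, Section 9 the repair, and Section 10 concludes.

## 2 OVERVIEW OF OUR TECHNIQUES

**Programming ridge regression.** When the Gram matrix is close to a multiple of the identity, elimination imitates a process on a weighted graph. Each vertex has a score, the lowest is removed, and its edge weights are added to the scores of its neighbors. Symmetry keeps chosen features exactly tied.

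**Why one half.** Split the features into about $\sqrt d$ tied groups of size $\sqrt d$. Each group releases its positions in increasing order. If the groups start at different times, an announced position nearly identifies its group. The choice of group then carries $\frac12\log d$ bits per round.

Conversely, an input can make a transcript likely only if the transcript is mostly covered by few monotone subsequences. There are few such transcripts. The two effects balance at $\sqrt d$ subsequences.

**Reading unknown data.** If two first-order scores agree, a second-order term decides their comparison. This term depends on the scores of neighboring features, including those that carry honest data. We use it to read those scores bit by bit.

## 3 PRELIMINARIES

**Notation.** We write $\log$ for the base 2 logarithm, $[d]=\{1,\dots,d\}$, and $\mathbf 1$ for the all-ones vector. For $F\subseteq[d]$, $A_F$ is the principal submatrix and $b_F$ the subvector indexed by $F$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

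We use Hoeffding's inequality for sampling without replacement [8]. For fixed $S,J\subseteq[d]$ and a uniform permutation $\pi$,

$$\Pr\Big[\big|\,|\pi(S)\cap J|-|S||J|/d\,\big|>D\Big]\le 2e^{-2D^2/d}.\tag{1}$$

### 3.1 Iterated Ridge and SIR

The data owners hold the rows of $(X,y)$. As in [1], the data and the regularization parameter $\lambda\ge0$ are scaled to integers. Put $A=X^TX+\lambda I$ and $b=X^Ty$. The model on the surviving features $F$ is $w^F=A_F^{-1}b_F$.

A *schedule* is a public sequence of positive integers $n_1,\dots,n_T$ with sum $d-s$. Round $t$ removes the $n_t$ features with smallest $|w^F_i|$. The output is the model on the last $s$ features. SIR's parameters allow both of the following:

- The *one-by-one schedule* has $n_t=1$ for all $t$.
- The *default schedule* removes $\lfloor|F|/10\rfloor$ features while $|F|>2s$, and then one per round. Here we assume $5\le s\le d/2$.

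SIR places feature $i$ at position $\pi(i)$, where $\pi$ is uniform and unknown to either server. Features of equal positive weight are ranked by increasing position [1, Remark 5.6]. For negative weights, the direction depends on whether the tag is added to the weight or to its absolute value. Our upper bounds allow both directions, and our constructions use only positive weights.

Both servers learn the set of positions removed in each round [1, Figure 9, Step 6]. We call this sequence of sets the *transcript*.

### 3.2 Maximal Leakage

Let $V(x)$ be the random transcript on input $x$. Its maximal leakage [9] is

$$\mathsf{Leak}=\log\sum_v\max_x\Pr[V(x)=v].$$

Applying a function to the transcript cannot increase this quantity. Suppose a decoder identifies a uniformly chosen member of a family of $\mathcal N$ inputs with probability $p$. Then

$$\mathsf{Leak}\ge\log(p\,\mathcal N),\tag{2}$$

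because $p\,\mathcal N=\sum_v\Pr[V(x_v)=v]$, where $x_v$ is the decoder's guess on $v$.

## 4 PROBLEM STATEMENT

We wish to determine $\mathsf{Leak}$ for SIR, with $d$ and the schedule fixed and the maximum taken over all inputs. The upper bounds use only the following structure.

**Definition 4.1 (Selection rule).** A *rule* assigns to each nonempty $F\subseteq[d]$ an ordered partition of $F$ into classes, each marked *ascending* or *descending*. Features are ranked first by class, and then by position in the marked direction. Each round removes the lowest-ranked features.

Every input to SIR defines a rule. For the lower bounds, we require inputs that SIR promises to make indistinguishable.

**Definition 4.2 (Admissible family).** A family of inputs is *admissible* if:

1. all members have the same public parameters, with $\mathrm{poly}(d,\lambda)$ records;
2. their entries lie in $\{0,\pm1\}$, and $X$ has full column rank;
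3. the output is the same for every member and every $\pi$.

By [1, Theorem 8.3], a server's views on two members should be computationally indistinguishable. The modular invertibility condition in [1, Notation 8.1] also holds if the modulus $N$ in [1, Equation 4] is chosen prime, since $0<\det A_F<N$.

## 5 PROGRAMMING ITERATED RIDGE

We first show that diagonally dominant systems arise from valid data.

**Lemma 5.1 (Realization).** *Let $A$ be a symmetric integer matrix and $b\ge0$ an integer vector. Suppose that $A_{ii}-\sum_{j\ne i}|A_{ij}|>\lambda+b_i$ for all $i$. Then $A=X^TX+\lambda I$ and $b=X^Ty$ for a dataset with $\operatorname{tr}A$ records, entries in $\{0,\pm1\}$, and full column rank.*

*Proof.* For $i<j$, take $|A_{ij}|$ rows $e_i+\operatorname{sgn}(A_{ij})e_j$ with response $0$. For each $i$, take $A_{ii}-\sum_{j\ne i}|A_{ij}|-\lambda\ge1$ rows $e_i$. Give $b_i$ of them response $1$ and the rest response $0$. Pad with zero rows. □

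The next lemma describes the ranking near the identity.

**Lemma 5.2 (Expansion).** *Let $\|W\|_\infty,\|\gamma\|_\infty\le M$, where $M\ge1$, and let $E\ge20M^3$. Let $w$ solve $(EI+W)_F\,w=(E\mathbf 1+\gamma)_F$, and put*

$$\sigma=\gamma_F-W_F\mathbf 1,\qquad \tau=-W_F\sigma.$$

*Then $w>0$. Moreover, $w_i<w_j$ if either $\sigma_j-\sigma_i\ge\frac12$, or $\sigma_i=\sigma_j$ and $\tau_j-\tau_i\ge1$.*

*Proof.* We have

$$w=\mathbf 1+(EI+W_F)^{-1}\sigma=\mathbf 1+\frac{\sigma}{E}+\frac{\tau}{E^2}+\frac{W_F^2(EI+W_F)^{-1}\sigma}{E^2}.$$

Here $\|\sigma\|_\infty\le2M$, $\|\tau\|_\infty\le2M^2$ and $\|(EI+W_F)^{-1}\|_\infty\le2/E$. The last term therefore has norm at most $4M^3/E^3$, and $w>0$. In the first case, $E(w_j-w_i)\ge\frac12-4M^2/E-8M^3/E^2>0$. In the second, $E^2(w_j-w_i)\ge1-8M^3/E>0$. □

A *program* consists of integer initial scores $\beta_i$ and a symmetric integer matrix $W$ of *couplings*, with zero diagonal. When $F$ survives, the *score* of $i\in F$ is

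$$\beta_i+\sum_{j\notin F}W_{ij}.$$

Two features are *twins* if exchanging them preserves $\beta$ and $W$. *Components* are those of the graph of nonzero couplings.

**Lemma 5.3 (Simulation).** *Let a program satisfy $\|\beta\|_\infty,\|W\|_\infty\le M_0$ for a positive integer $M_0$, and put $E=20(3M_0)^3+\lambda$. There is a full-rank dataset with $2dE^2$ records and entries in $\{0,\pm1\}$ such that, for every $F$:*

1. *all weights are positive, and a strictly lower score gives a strictly lower weight;*
2. *surviving twins have equal weights;*
3. *if the component of $i$ is contained in $F$, then $w_i^F=(E+\beta_i)/(2E)$.*

*Proof.* Put $M=3M_0$, $A=2E(EI+W)$ and $b=(EI+W)(E\mathbf 1+\beta)$. Then $b=E(E\mathbf 1+\gamma)$, where $\gamma=\beta+W\mathbf 1+W\beta/E$ has norm at most $M$. Lemma 5.1 applies because $0<b_i\le E(E+M)$ and $2E(E-M)>E(E+M)+\lambda$.

The vector $2w^F$ solves the system in Lemma 5.2. There $\sigma_i$ differs from the score of $i$ by $(W\beta)_i/E$, which is less than $1/4$ in absolute value. This proves (1). Symmetry and uniqueness of the solution give (2). For (3), $A$ is block diagonal over the components, and $A^{-1}b=(E\mathbf 1+\beta)/(2E)$. □

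In Sections 6 and 7, all programs of a family share one bound $M_0=\mathrm{poly}(d)$. They also end with the same $s$ uncoupled features, with the same scores. The resulting families are therefore admissible.

## 6 LEAKAGE ANALYSIS: ONE FEATURE PER ROUND

**Theorem 6.1 (Half of the shuffle).**

1. *Under the one-by-one schedule, every collection of rules has $\mathsf{Leak}\le\frac12d\log d+7d$.*
2. *If the schedule ends with $m$ single removals, SIR has $\mathsf{Leak}\ge\frac12m\log m-O(m)$, even on an admissible family.*
3. *For such a schedule there is an admissible family indexed by strings of $\frac12m\log m-O(m\log\log m)$ bits. Given a polynomial-size description of the family, a polynomial-time decoder recovers a uniform index from the transcript with probability $1-O(1/m)$.*

*In particular, for the one-by-one schedule and $s\le d/\log d$, SIR has $\mathsf{Leak}=\frac12d\log d\pm O(d)$.*

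### 6.1 The Upper Bound

Continue the elimination until no feature remains, which can only increase the leakage. The transcript is then a permutation $v=(v_1,\dots,v_d)$. Let $H(v)$ be the maximum, over all rules, of the number of shuffles that produce $v$.

**Lemma 6.2.** *For every $v$ there is a coloring $c:[d]\to[2d]$ of the steps such that $v$ is monotone on each color class and*

$$H(v)\le\prod_{t=1}^d\frac{2d}{c(t)}.$$

*Proof.* Fix a maximizing rule. A shuffle producing $v$ is determined by the order $i_1,\dots,i_d$ in which it removes the features, since $\pi(i_t)=v_t$. Form the tree of prefixes of these orders. It has $H(v)$ leaves.

As in Knuth's tree estimate [11], descend from the root by choosing children uniformly. Some leaf is reached with probability at most $1/H(v)$. Fix such a leaf. Let $C_t$ be the set of features labeling the children available at step $t$ of its path, and put $h_t=|C_t|$. Then $H(v)\le\prod_t h_t$.

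Each $C_t$ lies in the lowest class at step $t$. Call the step ascending or descending according to the mark of that class.

Suppose that $j\in C_t\cap C_{t'}$, where $t<t'$ and step $t$ is ascending. Some shuffle producing $v$ follows our path for $t'-1$ steps and then removes $j$. Under this shuffle, $j$ has position $v_{t'}$. At step $t$, it belonged to the lowest class and was not removed. Hence $v_{t'}>v_t$.

Thus $v$ increases on the ascending steps $t$ with $j\in C_t$. Likewise, it decreases on the descending steps with $j\in C_t$. As $j$ varies, we obtain $2d$ monotone sets of steps, and step $t$ lies in exactly $h_t$ of them.

Number these sets in random order, and let $c(t)$ be the least number of a set containing $t$. Then

$$\mathbb E\,c(t)=\frac{2d+1}{h_t+1}\le\frac{2d}{h_t}.$$

By concavity of the logarithm, some numbering satisfies $\prod_t c(t)\le\prod_t(2d/h_t)$. This is the required coloring. □

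*Proof of Theorem 6.1(1).* We use a weighted form of the standard encoding of a union of monotone sequences by two words; see [4].

For each $v$, fix a coloring from Lemma 6.2 and replace every color larger than $\sqrt d$ by $*$. Let $\alpha$ be the resulting word on steps. Define a word on positions by $\alpha'(v_t)=\alpha(t)$.

Fix $\alpha$, $\alpha'$ and the direction of each unstarred color. These determine $v$ on all unstarred steps. If there are $k$ stars, at most $d^k$ permutations remain.

Put $f(c)=c^{-1/2}$ for $c\le\sqrt d$, and $f(*)=d^{1/4}$. By Lemma 6.2, the remaining permutations together contribute to $\sum_vH(v)$ at most

$$d^k\,(2d)^d\,d^{-k/2}\prod_{\alpha(t)\ne*}\frac1{\alpha(t)}=(2d)^d\prod_t f(\alpha(t))\prod_p f(\alpha'(p)).$$

The sum of $f$ over the alphabet is at most $3d^{1/4}$. Summing over both words and the directions gives

$$2^{\mathsf{Leak}}\le\frac{1}{d!}\sum_vH(v)\le\frac{2^{\sqrt d}(2d)^d(3d^{1/4})^{2d}}{(d/e)^d}=2^{\sqrt d}(18e)^d\,d^{d/2}.$$

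Since $18e<2^6$, the claim follows. □

### 6.2 The Lower Bound

Let $m$ be large and put $g=\lfloor\sqrt m\rfloor-1$. We use $g$ *groups* of $g$ twins, and $2g-1$ *clocks*. Together these are at most $m$ features.

There are $2g-1$ *epochs*. Group $i$ is *active* in epochs $i,\dots,i+g-1$, so epoch $r$ has $a_r=\min\{r,2g-r\}$ active groups. A *plan* specifies an order of the active groups in each epoch.

**Lemma 6.3.** *For every plan there is a program whose last $g^2+2g-1$ removals are as follows. In epoch $r$, each active group loses its lowest remaining position, in the planned order. Clock $r$ is then removed. These programs give an admissible family.*

*Proof.* Let $\rho_r(i)\in[g]$ be the planned rank of group $i$ in epoch $r$, and put $Z=3g$. Group 1 has initial score $1$, and the other groups have initial score $Z$. Any two members of a group have coupling $Z$.

If group $i$ is active in epoch $r+1$, couple its members to clock $r$ with weight

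$$\begin{cases}\rho_{r+1}(i)-Z,& i=r+1,\\ \rho_{r+1}(i)-Z-\rho_r(i),& i\le r.\end{cases}$$

These weights are negative. All other couplings are zero. Choose the initial score of clock $r$ so that its score is $g+r$ after the planned group removals of epochs $1,\dots,r$. Its score is then at least $g+r$ at every earlier point of the plan.

Add $s$ uncoupled features of score $Z$. Fill up to $d$ features with uncoupled features of distinct negative scores. These fillers are removed first.

Inductively, at the start of epoch $r$, each active group $i$ has score $\rho_r(i)\le g$, and groups that have not started have score $Z$. The active groups are therefore served in the planned order. Twins are tied, so a served group loses its lowest position. Its score then rises above $Z$.

Once all active groups have been served, clock $r$ has score $g+r<Z$ and is the unique minimum. Its removal sets the scores required for the next epoch. The $s$ uncoupled features of score $Z$ survive. □

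*Proof of Theorem 6.1(2).* The decoder knows which steps remove group members. It sorts their $g^2$ positions and cuts the list into $g$ consecutive blocks of size $g$. The probability that every block contains one member of every group is

$$\frac{(g!)^{g}}{(g^2)!/(g!)^g}\ge\frac{(g!)^g}{g^{g^2}}\ge e^{-g^2}.$$

On this event, a position removed in epoch $r$ from block $k$ belongs to group $r-k+1$. The decoder then recovers the whole plan.

There are $\prod_r a_r!$ plans. Since $\sum_r a_r=g^2$ and there are fewer than $2g$ epochs, convexity of $x\log x$ gives $\prod_r a_r!\ge(g/2e)^{g^2}$. By (2),

$$\mathsf{Leak}\ge g^2\log g-O(g^2)=\tfrac12m\log m-O(m).\qquad\square$$

This event is rare. To decode with high probability, we show that each position usually has few possible groups.

**Lemma 6.4.** *Put $\ell=\lceil30\ln g\rceil$. With probability at least $1-2g^{-3}$, the following holds for all plans. Each group position removed in epoch $r$ belongs either to group $r$, or to the group of one of the $\ell$ nearest smaller group positions removed in epoch $r-1$.*

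*Proof.* Generate $\pi$ by sorting independent uniform points of $[0,1]$. Which points are removed in each epoch does not depend on the plan.

Fix two consecutive points of one group, removed in epochs $r-1$ and $r$. Let $J$ be the interval between them. Since $\Pr[|J|>x]=(1-x)^g$, we have $g|J|\le5\ln g$ except with probability $g^{-5}$.

Condition on such a $J$. The other groups active in epoch $r-1$ lose their $k$-th smallest points, for *distinct* values of $k$. The number of these points in $J$ is a sum of independent indicators. Its mean is at most

$$\sum_{k=1}^g\Pr[\text{the $k$-th smallest of $g$ uniform points lies in }J]=g|J|.$$

The probability that this number reaches $\ell$ is at most $(5e\ln g/\ell)^\ell\le2^{-\ell}\le g^{-5}$. Take a union bound over fewer than $g^2$ pairs. □

*Proof of Theorem 6.1(3).* We apply random linear coding to these lists. Let $K$ be a power of two with $g/(2\log g)<K\le g/\log g$. Call a group step *free* if at least $K$ active groups are still unserved in its epoch.

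A free step carries a symbol in $[K]$, which selects one of the first $K$ unserved groups. Every other group step selects the first unserved group. At least $g^2-2g^2/\log g$ steps are free.

Split the free steps into consecutive blocks of length $z=\lceil\log g/\log\log g\rceil$, giving any leftover steps the symbol $1$. Each block encodes

$$k=z\log K-\lceil z\log(\ell+1)+4\log g\rceil$$

message bits, using an independent uniformly random affine map $\mathbb F_2^k\to\mathbb F_2^{z\log K}$.

Given the earlier blocks, the decoder enumerates the choices allowed by Lemma 6.4. This gives at most $(\ell+1)^z=g^{O(1)}$ candidates for the next block. On the event of that lemma, the true block is among them.

With the earlier blocks correct, this list depends only on $\pi$ and the transmitted codewords. The codeword of any fixed incorrect message is uniform and independent of these. Hence some incorrect message maps into the list with probability at most

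$$2^k(\ell+1)^z/K^z\le g^{-4}.$$

Otherwise, Gaussian elimination applied to each candidate finds the unique message. The total error is $O(g^{-2})=O(1/m)$. By averaging, some fixed choice of maps achieves this error on uniform messages. Finally, $k/z=\log g-O(\log\log g)$, which gives the stated length. □

## 7 LEAKAGE ANALYSIS: FEW ROUNDS

**Theorem 7.1.** *Every collection of rules has $\mathsf{Leak}\le T(T+2)\log(d+1)$ under every $T$-round schedule. For SIR and sufficiently large $d$:*

1. *if $3\le T\le d^{0.05}$ and every round removes at least $d^{0.9}$ features, then $\mathsf{Leak}=\Theta(T^2\log d)$;*
2. *under the default schedule, $\mathsf{Leak}=\Theta(\log^3d+s\log s)$.*

*Proof.* The general bound is Lemma 7.2 below. Together with Lemma 7.3, it gives (1).

The default schedule has $O(\log d)$ batch rounds, followed by between $0.8s$ and $s$ single removals. Each transcript of the batch rounds has at most $(2s)^s$ continuations. Lemma 7.2 therefore gives the upper bound in (2).

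Theorem 6.1(2) gives the lower bound $\Omega(s\log s)$ once $s$ exceeds a constant. If $s>\sqrt d$, this term dominates. If $s\le\sqrt d$, the first $\Omega(\log d)$ rounds each remove at least $d^{0.9}$ features, and Lemma 7.3 gives $\Omega(\log^3d)$. □

**Lemma 7.2.** *With $T$ rounds, $\mathsf{Leak}\le T(T+2)\log(d+1)$.*

*Proof.* The *boundary class* of a round is the class containing its last removed feature. It is determined by the surviving set and the schedule.

Say that $\pi$ *obeys* $\theta\in\{0,\dots,d\}^T$ if the following holds in each round $t$. An ascending boundary class loses exactly its members at positions at most $\theta_t$, and a descending one loses exactly those above $\theta_t$. Every shuffle obeys some $\theta$.

Let $\Gamma_\theta$ be the group of permutations of positions that preserve every set $\{1,\dots,\theta_t\}$. Suppose that $\pi$ obeys $\theta$ and $\phi\in\Gamma_\theta$. By induction on the rounds, $\phi\circ\pi$ removes the same features and also obeys $\theta$. Its transcript is the image under $\phi$ of the transcript of $\pi$.

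Consequently, for every rule, $\Pr[V=v\text{ and }\pi\text{ obeys }\theta]\le1/|\Gamma_\theta v|$. It follows that

$$2^{\mathsf{Leak}}\le\sum_\theta\sum_v\frac1{|\Gamma_\theta v|}=\sum_\theta\#\{\text{orbits of }\Gamma_\theta\}.$$

The cuts $\theta_t$ define at most $T+1$ intervals. An orbit is determined by how many positions each round removes from each interval. The sum is therefore at most $(d+1)^T(d+1)^{T(T+1)}$. □

For the lower bound, $k$ rounds create $k$ cuts. Each of the next $k$ rounds then transmits one number at every cut.

**Lemma 7.3.** *Let $1\le k\le d^{0.05}$, and suppose that the first $2k+1$ rounds each remove at least $d^{0.9}$ features. There is an admissible family of $\lfloor d^{0.1}\rfloor^{k^2}$ inputs, each of which can be recovered from the transcript in polynomial time with probability $1-O(d^{-2})$.*

*Proof.* Assume $d$ is large. Put $K=\lfloor d^{0.1}\rfloor$ and $p=\lceil d^{0.6}\rceil$. The message is an array $x_{u,t}\in\{0,\dots,K-1\}$, with $u,t\in[k]$.

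*The program.* For each $u\in[k]$, take a *trigger* feature and a set $Q_u$ of $(k+1)Kp$ features. Split $Q_u$ into pieces $Q_{u,t}$ of size $px_{u,t}$ for $t\le k$, and a remainder $Q_{u,k+1}$. All the $Q_u$ together contain $O(d^{0.8})<d^{0.9}$ features. The other features are uncoupled *fillers* with distinct scores.

Assign initial scores in the following increasing order. For each $u=1,\dots,k$, list $n_u-uKp-1$ fillers, then trigger $u$, then $Q_u$ with one common score. Finally list the remaining fillers $f_1,f_2,\dots$. Leave gaps between successive scores.

Put $N_t=n_{k+1}+\dots+n_{k+t-1}$. Couple trigger $u$ to $Q_u$ so that its removal moves each $Q_{u,t}$ into the gap just below $f_{N_t+1}$.

Before round $u\le k$, the component of $Q_u$ is intact. By Lemma 5.3(3), its members are exactly tied. Round $u$ thus removes its fillers, its trigger, and the $uKp$ lowest positions of $Q_u$.

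After round $k$, the scores no longer change. The survivors of $Q_{u,t}$ have ranks in $(N_t,N_t+d^{0.9}]$, so they are removed in round $k+t$. That round also removes a consecutive run of the $f_i$. The highest $s$ fillers survive to the end.

*Decoding.* Put $\omega=\lfloor d/(3k+3)\rfloor$ and $D=\sqrt{3d\ln d}$. For $0\le u\le k$, define the window

$$J_u=\{(3u+1)\omega+1,\dots,(3u+2)\omega\}.$$

Apply (1) to all intervals of positions and to the following feature sets: each $Q_u$, each union $Q_{1,t}\cup\dots\cup Q_{u,t}$, and each consecutive run of the $f_i$. There are $O(d^4)$ pairs, so all deviations are at most $D$ with probability $1-O(d^{-2})$.

On this event, $Q_u$ has at most $(u-\frac13)Kp+D<uKp$ positions up to the end of $J_{u-1}$. It has at least $(u+\frac13)Kp-D-o(1)>uKp$ positions before $J_u$. Hence round $u$ removes all its members in $J_0,\dots,J_{u-1}$ and none in $J_u,\dots,J_k$.

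Let $Y_{u,t}$ count the positions in $J_u$ removed in round $k+t$, and let $\varphi_t$ count the fillers removed in that round. Then

$$\Big|Y_{u,t}-\frac\omega d\Big(\varphi_t+p\sum_{u'\le u}x_{u',t}\Big)\Big|\le2D.$$

Thus $Y_{u,t}-Y_{u-1,t}$ is within $4D$ of $(\omega p/d)x_{u,t}$. Since $\omega p/d=\Omega(d^{0.55})>8D$, rounding recovers $x_{u,t}$. □

Both lower bounds depend on reranking. Call a rule *fixed* if its partition of every $F$ is the restriction of one marked ordered partition of $[d]$.

**Proposition 7.4.** *The collection of fixed rules has $\mathsf{Leak}\le\min\{2T\log d,\,2d\}$.*

*Proof.* The transcript is obtained by taking a uniform permutation, sorting it within consecutive classes, and cutting it according to the schedule. Its distribution depends only on the class sizes and directions, for which there are at most $4^d$ choices. Moreover, only classes split by a cut matter, and there are at most $d^2$ choices per cut. A channel with $R$ distinct output distributions has leakage at most $\log R$. □

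## 8 RECOVERING THE HONEST PARTIES' SYSTEM

So far, the secret was encoded in a specially constructed dataset. We now let a corrupt data owner supply the construction, while the secret is the other owners' data.

Let $\hat A$ and $\hat b$ be the honest owners' total contributions to $X^TX$ and $X^Ty$. Assume that their records vanish outside the features $[h]$. This can happen, for example, when the common schema includes codes known to be unused at the honest sites. Let the integer $B\ge1$ bound the absolute entries of $\hat A$ and $\hat b$.

**Theorem 8.1 (Full recovery).** *There is $m=O(h^2\log^4(2hB))$ such that, for every schedule ending with at least $m$ single removals, a corrupt owner can compute an input with the following properties.*

1. *It has $\mathrm{poly}(d,B,\lambda)$ records, entries in $\{0,\pm1\}$, and full column rank.*
2. *SIR's output is independent of the honest data.*
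3. *For every honest dataset as above, either server can compute $(\hat A,\hat b)$ from the transcript in polynomial time, with probability at least $1-1/(64hB^2)$.*

Put $q=2B+1$, and let $L$ be the least integer with $2^L\ge64h^3B^2$. We will read the integers

$$x_{a,j}=q\hat b_a-\sum_{t=j}^h\hat A_{at},\qquad 1\le j\le a\le h.$$

They satisfy $|x_{a,j}|<2^{L-1}$, and they determine the honest system. Indeed, $\hat A_{aj}=x_{a,j+1}-x_{a,j}$ for $j<a$. Once these entries are known, $x_{a,a}$ gives $q\hat b_a-\hat A_{aa}$. Reduction modulo $q$ separates the two terms.

### 8.1 Reading One Integer

The following program, called a *reader*, performs successive approximation on an integer $0\le x<2^L$. For each $l\in\{0,\dots,L-1\}$, it has a set $R_l$ of $L$ *references* and a set $P_l$ of $L$ *probes*. Put $Z=8L2^L$.

- Each member of $R_l$ has initial score $(L-l)Z$.
- The $k$-th member of $P_l$ has initial score $(L-l)Z+2L(x-2^l)+k$.
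- The couplings $U$ equal $2(L+1)Z$ between $R_l$ and $P_l$, and $-2^{l+1}$ between $R_l$ and $P_{l'}$ for $l'<l$. All others are zero.

**Lemma 8.2.** *Remove a feature of lowest score at each step. The first $L^2$ steps form stages $l=L-1,\dots,0$. Stage $l$ removes $R_l$ if bit $l$ of $x$ is $1$. Otherwise it removes $P_l$, in the order $k=1,\dots,L$.*

*Proof.* We use induction on the steps. Call the members of $R_l$ *parked* once a member of $P_l$ has been removed, and vice versa.

A parked feature started with a positive score, has gained at least $2(L+1)Z$, and has lost at most $L^22^L=LZ/8$. Its score therefore exceeds $(L+1)Z$.

A surviving unparked reference of stage $l'$ has score $(L-l')Z$. For a surviving unparked probe of that stage, earlier removals have replaced $x$ in its score by a number in $[0,x]$. Its score is thus less than $Z/2$ away from $(L-l')Z$. Hence the lowest score belongs to the current stage.

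At the start of stage $l$, the $k$-th probe has score

$$(L-l)Z+2L\big((x\bmod2^{l+1})-2^l\big)+k.$$

If bit $l$ is $1$, all probes lie above the references. Otherwise all lie below them. The first removal parks the other set and leaves the scores in its own set unchanged. □

### 8.2 The Attack

The corrupt owner does not know $x_{a,j}$, so it cannot write this number into a reader's initial scores. It instead runs each reader in the second-order term $\tau$ of Lemma 5.2. Auxiliary features, called *dials*, supply the required terms. Figure 1 gives the construction.

---

**Public parameters:** $d,s,\lambda,h,B$.

**Output:** the corrupt owner's dataset.

**Steps** (all unspecified couplings are zero):

1. **Readers.** Create one reader for each pair $(a,j)$ with $1\le j\le a\le h$. Set $W_{ia}=-2L$ for each of its probes $i$. Features of a reader are not coupled directly to each other.
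2. **Pair dials.** For each pair of features in reader $(a,j)$ that includes a probe, name the pair $i,i'$ so that $i'$ is a probe. Create a dial $c$ with $W_{ic}=1$ and $W_{i'c}=-U_{ii'}-W_{ia}W_{i'a}$.
3. **Tuning dials.** Give each reader feature two private dials, with couplings $+1$ and $-1$. Let $m$ count all honest features, reader features and dials. Add $s$ uncoupled survivors and $d-s-m$ uncoupled fillers.
4. **Order.** Form a list of *slots*. Begin with one slot per filler. Then, for $j=1,\dots,h$, add a slot for each reader $(a,j)$, followed by a slot for honest feature $j$. Let $\Delta$ be $2^L$ plus the largest absolute row sum of the couplings. Set $\beta_i=3\Delta k$ for every feature in slot $k$.
5. **Remaining scores.** Give pair dials the score $\Omega=3\Delta(d+1)$. Give tuning dials scores at least $\Omega$, as specified in the proof. Give the survivors a score exceeding all others by $3\Delta$.
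6. **Data.** Set $W_{ii}=-\beta_i-\sum_{j\ne i}W_{ij}$ and $M=\|W\|_\infty+(h+q)B$. Let $E$ be the least multiple of $q$ with $E\ge20M^3+2\lambda$. Apply Lemma 5.1 to $\big(EI+W,\,(E/q)\mathbf 1\big)$.

**Figure 1: The corrupt owner's input.**

---

*Proof of Theorem 8.1.* There are $O(h^2)$ readers, each with $O(L^4)$ dials, so $m$ is as claimed. Lemma 5.1 applies because $E-M>\lambda+E/3$.

*First order.* After the honest data is added,

$$A=EI+W+\hat A,\qquad qb=E\mathbf 1+q\hat b.$$

Apply Lemma 5.2 to $qw^F$, with matrix $W+\hat A$ and $\gamma=q\hat b$. Both $\sigma$ and $\tau$ are integer vectors. Features with different pairs $(\sigma_i,\tau_i)$ are therefore ranked lexicographically. Here

$$\sigma_i=\beta_i+\sum_{k\notin F}W_{ik}+\Big(q\hat b_i-\sum_{k\in F}\hat A_{ik}\Big),$$

which is always within $\Delta$ of $\beta_i$. So the slots are removed in order, followed by the dials. Only the uncoupled survivors remain, and their weights do not involve the honest data. This proves (2).

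*Second order.* Suppose that reader $(a,j)$ is being removed, and let $S$ be its set of already removed features. All dials survive, as do the honest features $j,\dots,h$. The remaining features of this reader thus have equal values of $\sigma$. For feature $a$ and each dial $c$ of this reader,

$$\sigma_a=\text{const}+x_{a,j}+\sum_{i'\in S}W_{ai'},\qquad \sigma_c=\beta_c+\sum_{i'\in S}W_{ci'}.$$

For a remaining reader feature $i$, Step 2 now gives

$$\tau_i=-W_{ii}\beta_i-W_{ia}\sigma_a-\sum_cW_{ic}\sigma_c=C_i-W_{ia}x_{a,j}+\sum_{i'\in S}U_{ii'}.$$

The integer $C_i$ is independent of $S$ and of the honest data. The tuning dials of $i$ contribute the difference of their scores to $C_i$, so we can give $C_i$ any integer value. Choose it to be the initial score of $i$ in the reader for $x=2^{L-1}$, using identical dial scores for references in the same $R_l$. All parameters are polynomial in $d,B,\lambda$, which proves (1).

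With this choice, $\tau_i$ is exactly the score of $i$ in the reader for $x=x_{a,j}+2^{L-1}$. Lemma 8.2 therefore describes the first $L^2$ removals of this slot.

*Decoding.* Exchanging two surviving members of $R_l$, together with their dials, preserves the surviving system. Their weights are thus exactly equal and positive. If bit $l$ is $1$, stage $l$ announces $L$ increasing positions. If the bit is $0$, it announces the positions of $L$ fixed probes in a fixed order. These are increasing with probability $1/L!$.

The server knows when each stage occurs. It outputs $1$ exactly when the stage's positions increase. Since $L\ge6$, the probability of any error is at most

$$h^2L/L!\le h^22^{-L}\le1/(64hB^2).$$

The resulting integers $x_{a,j}$ determine $(\hat A,\hat b)$, which proves (3). □

## 9 ON TAGGING BEFORE THE SHUFFLE

Hybrid $\mathcal H_2$ in the proof of [1, Lemma 8.5] computes the removed sets on unpermuted data and permutes them afterwards. This is valid when the ranking of the features does not depend on $\pi$. Position tags make the weights distinct, but they also make the ranking depend on $\pi$.

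The standard remedy from secure sorting applies. The first server already holds the encrypted permutation matrix. It applies this matrix once to the public vector of tags, and uses the encrypted result in place of the positions in every round. The extra cost is one product of an encrypted matrix with a public vector.

**Proposition 9.1.** *With this change, the transcript has leakage zero for every schedule.*

*Proof.* Each feature is now tagged by its original index. The removed feature sets $S_1,\dots,S_T$ therefore depend only on the input. The transcript $(\pi(S_1),\dots,\pi(S_T))$ is uniform among sequences of disjoint sets of sizes $n_1,\dots,n_T$. □

## 10 CONCLUSIONS

When ties are broken by shuffled position, adaptive elimination can reveal half as many bits as it would with no shuffle. To leading order, no elimination algorithm reveals more, and ridge regression attains this bound. Batching reduces the leakage, but with few rounds it still grows quadratically in their number. Tagging before the shuffle removes it.

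Our bounds are tight for the one-by-one schedule, for SIR's default schedule, and for schedules with few large rounds. We have not determined the leakage for intermediate schedules, such as $\sqrt d$ rounds of equal size.
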